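# Kernel approximation on arbitrary domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank needed to approximate a smooth kernel depends on the geometry of the data. Altschuler and Parrilo bounded it from above when the data lie on an algebraic variety. We determine it, in the high-precision regime, on every domain. For the Gaussian, Cauchy and bandlimited kernels, among others, the optimal rank at accuracy $\varepsilon$ on a compact set in $\mathbb R^d$ is comparable to $\log(1/\varepsilon)^d$ times the Monge–Ampère capacity of the $\varepsilon$-neighborhood of a rescaled copy of the set. The constants do not depend on the set, so one formula covers varieties, manifolds, fractals and finite datasets. It follows that pivoted Cholesky factorization attains the optimal rank up to a constant factor on every domain, and that doubling the number of correct digits costs only a constant factor in rank. We also determine how much noise algebraic structure tolerates. The proof converts sets of independent data points into plurisubharmonic functions, and converts back with the Ohsawa–Takegoshi extension theorem.

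## 1 Introduction

Let $K$ be a kernel and let $X\subset\mathbb R^d$ be compact. The *$\varepsilon$-rank* $r_\varepsilon(X)$ is the least $r$ for which some maps $\phi,\psi:X\to\mathbb R^r$ satisfy
$$\sup_{x,y\in X}\,|K(x,y)-\langle\phi(x),\psi(y)\rangle|\le\varepsilon .$$
This number governs the cost of low-rank methods for kernel summation, regression and optimal transport. Write $L=\log(1/\varepsilon)$ throughout. For analytic kernels such as the Gaussian, there are two kinds of upper bounds.

- **Unstructured domains.** On the unit ball, polynomial expansions give rank $O(L)^d$ [27]. Random Fourier Features give rank $d/\varepsilon^2$ up to a logarithm [24].
- **Structured domains.** On a real algebraic variety $V$ of dimension $k$, Altschuler and Parrilo [1] obtain rank $\deg(V)\,O(L)^k$. On a $k$-dimensional manifold with suitable bounds on derivatives of all orders, the exponent $5k/2$ is known [2].

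**Key issue: which domains have small rank?** The hypothesis behind [1] is that the ambient dimension in these bounds can be replaced by an "effective dimension" of the domain. Varieties and manifolds offer two incomparable meanings for this term, and each gives only a sufficient condition for small rank. Neither says much about a given dataset, since every finite set is both a variety and a manifold of dimension zero. We therefore ask:

> *Is there one geometric quantity that determines the $\varepsilon$-rank of every domain, from above and from below?*

The usual notions of size do not work. There are smooth curves, and sets of arbitrarily small Hausdorff dimension, whose rank has the same exponent as the full ball (§6).

### 1.1 Contribution: rank is a capacity

The number of $\delta$-balls needed to cover a set is comparable to the volume of its $\delta$-neighborhood divided by the volume of one ball. We show that the $\varepsilon$-rank obeys the same rule, with volume replaced by the Bedford–Taylor capacity of several complex variables.

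Let $X_\delta$ be the closed $\delta$-neighborhood of $X$ in $\mathbb C^d$. Let $\operatorname{cap}$ denote capacity relative to the tube $\{\|\operatorname{Im}z\|<1\}$, as defined in §2.2. A small $\delta$-ball has capacity about $\log(1/\delta)^{-d}$, so we set
$$N(X,\delta)=\log(1/\delta)^d\,\operatorname{cap}(X_\delta).\tag{1.1}$$

**Theorem 1.1 (Informal version of main results).** *Let $K$ be the Cauchy, Gaussian or bandlimited kernel, and let $\rho=\frac12$, $\sqrt L$ or $L$, respectively. The following hold for all small $\varepsilon$ and all compact subsets $X$ of the unit ball. The constants, and the meaning of "small", depend only on $d$.*

- *Rank formula (Theorem 3.1, Corollary 3.4):*
$$r_\varepsilon(X)\asymp N(X/\rho,\varepsilon).$$
- *Optimal algorithm (Corollary 3.4): pivoted Cholesky factorization reaches accuracy $\varepsilon$ with rank $O(r_\varepsilon(X))$.*
- *Doubling law (Corollary 3.5): $r_{\varepsilon^t}(X)=O(t^d\,r_\varepsilon(X))$ for all $t\ge1$.*

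**Remarks.**

*The domain is arbitrary.* No regularity is assumed, and $X$ may depend on $\varepsilon$. This uniformity makes the formula meaningful for finite and noisy data.

*The kernel enters only through the length $\rho$.* For example, at accuracy $\varepsilon$ the Gaussian kernel has the same rank, up to constants and on every such domain, as a Cauchy kernel of bandwidth $2\sqrt L$.

*The ambient dimension only rescales the number of digits.* The precise statement places $r_\varepsilon$ between $\frac18N(\cdot,\varepsilon^{c/d})$ and $4N(\cdot,\varepsilon^{Cd})$. If $N(\cdot,\delta)$ grows like $\log(1/\delta)^k$, the two sides differ by a factor $O(d^2)^k$. On an exact variety, the upper bound of [1] remains better in this respect, because it does not involve $d$.

*The formula holds until random features take over.* Theorem 3.1 allows sets of any diameter, or equivalently any bandwidth. It is tight whenever $N\le\varepsilon^{-2+\eta}$ for a fixed $\eta>0$. The exponent $2$ cannot be raised. On a ball of radius $R$, the Gaussian kernel has rank $O(\varepsilon^{-2}\log(R/\varepsilon))$ [24], while $N$ grows like $R^d$.

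*Approximate algebraic structure has a precise cost.* Noise of size $\sigma\in[\rho\varepsilon,\frac1{10}]$ multiplies the rank on a $k$-dimensional variety by $\Theta\big((L/\log(\rho/\sigma))^{d-k}\big)$ (Proposition 6.3). So for $k<d$, the noiseless rate survives exactly when $\sigma\le\varepsilon^{\Omega(1)}$.

### 1.2 Techniques

Call a finite set $P\subset X$ independent if the feature vector of each of its points is far from the span of the others. Linear algebra compares the $\varepsilon$-rank with the size of the largest independent set. The work lies in comparing this size with capacity. The link is that a logarithmic pole of a plurisubharmonic function carries one unit of Monge–Ampère mass.

**Upper bound.** An independent set has Lagrange functions of controlled size on a complex tube. From them we build a plurisubharmonic function with an isolated pole at each point of $P$. Truncating it at depth about $dL$ leaves one unit of mass near each point. Hence a large independent set forces large capacity.

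**Lower bound.** We choose $P$ by maximizing a penalized determinant, a variant of the Fekete and maximal-volume constructions [1, 17]. Every normalized holomorphic function that vanishes on $P$ is then small on $X$. We deduce that the Green function with poles at $P$ is very negative on $X$. Its total mass is $|P|$, which bounds the capacity.

This deduction uses the Ohsawa–Takegoshi theorem as in Demailly's approximation theorem [9]. It loses a factor $d$, as in Skoda's work on polynomials vanishing on finite sets [25]. To pass from $X$ to its neighborhood without a loss exponential in $d$, we use Kiselman's method of attenuating singularities [19].

### 1.3 Related work

**Kernels on structured domains.** Besides the upper bounds above, precise spectral asymptotics are known in the flat limit, where a finite set is fixed and the bandwidth tends to infinity [4, 11]. Takhanov [26] defines an effective dimension of an arbitrary domain through power-law decay of widths. That dimension is zero for the Gaussian kernel, whose widths decay faster than any power.

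**Widths of holomorphic functions.** The connection between approximation and capacity goes back to Kolmogorov. For a fixed non-pluripolar compact set $E$ in a suitable domain $\Omega$, approximating the unit ball of $H^\infty(\Omega)$ on $E$ requires dimension $(1+o(1))\operatorname{cap}(E,\Omega)L^d/d!$. See Widom [28] for $d=1$, and Zakharyuta [29], Nivoche [22], Bandtlow and Nivoche [3], and Finski [15] for several variables. Green functions with many poles are central to the approach of Zakharyuta and Nivoche.

Every proper variety and every finite set has capacity zero, and for such sets these theorems give only $o(L^d)$. Eroshkin [14] studies the growth exponent in this case under the name Kolmogorov dimension. To our knowledge, no two-sided estimate uniform over all sets was known, for holomorphic functions or for kernels.

**Greedy algorithms.** The algorithm we analyze is standard; see, e.g., [13]. General results on greedy approximation [10] compare it with the best approximation at a *higher* accuracy. Our comparison is at the same accuracy.

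### 1.4 Outline

§2 collects background, and §3 states the main theorem and its consequences. The upper bound is proved in §4 and the lower bound in §5. §6 computes examples, and §7 lists open questions.

## 2 Preliminaries

**Notation.** The closed Euclidean unit balls of $\mathbb R^d$ and $\mathbb C^d$ are $\mathbb B$ and $\mathbb B_{\mathbb C}$, so $X_\delta=X+\delta\mathbb B_{\mathbb C}$. We write $\langle\omega,z\rangle=\sum_j\omega_jz_j$. The tube of height $a$ is $T_a=\{z\in\mathbb C^d:\|\operatorname{Im}z\|<a\}$, and $T=T_1$. Approximation domains are nonempty and compact.

### 2.1 Kernels

We consider kernels $K(x,y)=\int e^{i\langle\omega,x-y\rangle}\mu(\omega)\,d\omega$, where $\mu$ is an even probability density. The next assumption says that $K$ is analytic at the length scale $\rho$, and not much smoother than that.

**Assumption 1.** At the given accuracy $\varepsilon=e^{-L}$, there are $\rho>0$ and $A\ge1$ such that:

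1. $\int e^{2\langle\omega,y\rangle}\mu(\omega)\,d\omega\le e^{AL}$ whenever $\|y\|\le\rho$.
2. $\mu(\omega)\ge\rho^dL^{-Ad}e^{-A\rho\|\omega\|}$ whenever $\rho\|\omega\|\le L/A$.

**Lemma 2.1 (Standard kernels).** *For every $d$ and every $L\ge6$, the following kernels satisfy Assumption 1 with $A=3$:*

- *the Cauchy kernel $(1+\|x-y\|^2/2)^{-1}$, with $\rho=\frac12$;*
- *the Gaussian kernel $e^{-\|x-y\|^2/2}$, with $\rho=\sqrt L$;*
- *the bandlimited kernel, for which $\mu$ is uniform on $\mathbb B$, with $\rho=L$.*

The proof is in Appendix A. Replacing $X$ by $X/\rho$ and $K(x,y)$ by $K(\rho x,\rho y)$ preserves all ranks and turns Assumption 1 into the case $\rho=1$.

### 2.2 Pluripotential theory

See [7, 20] for background. An upper semicontinuous function on a domain in $\mathbb C^d$ is *plurisubharmonic* (psh) if it is subharmonic on complex lines. We allow the constant $-\infty$. The main example is $\max_j\log|f_j|$ for finitely many holomorphic functions $f_j$.

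A psh function $u$ that is locally bounded outside a finite set has a *Monge–Ampère measure* $(dd^cu)^d\ge0$. For smooth $u$, its density is a constant multiple of the determinant of the complex Hessian. We normalize so that $(dd^c\log\|z\|)^d$ is the unit mass at $0$. We use the following known results.

**(F1) Poles and total mass** [7, Ch. III]. If $u-\log\|z-p\|$ is bounded near $p$, then $(dd^cu)^d$ has mass $1$ at $p$. If two psh functions as above agree outside a compact subset of a bounded convex domain, their measures have the same total mass on that domain.

**(F2) Comparison principle** [5]. Let $u,v$ be bounded psh functions on a bounded domain, with $\liminf(v-u)\ge0$ at the boundary. Then $\int_{\{v<u\}}(dd^cu)^d\le\int_{\{v<u\}}(dd^cv)^d$.

**(F3) Green functions** [8, 21]. Say that $g$ has *poles* on a finite set $P$ if $g(z)\le\log\|z-p\|+O(1)$ near each $p\in P$. On a bounded convex domain $\Omega\supset P\ne\emptyset$, there is a largest nonpositive psh function with poles on $P$. It is continuous with values in $[-\infty,0]$, finite off $P$, and tends to $0$ at $\partial\Omega$. Its Monge–Ampère measure has total mass $|P|$.

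**(F4) Minimum principle** [18]. Let $\Omega$ be a convex domain. If $U(z,\zeta)$ is psh on $\Omega\times\{\operatorname{Re}\zeta<0\}$ and independent of $\operatorname{Im}\zeta$, then $\inf_\zeta U(z,\zeta)$ is psh on $\Omega$.

**(F5) Ohsawa–Takegoshi theorem** [23, 6]. Let $\Omega\ni0$ be a pseudoconvex domain in the unit polydisc, and let $\varphi$ be psh on $\Omega$ with $\varphi(0)>-\infty$. There is a holomorphic $F$ with $F(0)=1$ and $\int_\Omega|F|^2e^{-\varphi}\le\pi^de^{-\varphi(0)}$. (Apply the sharp extension theorem of [6] once per coordinate.)

**(F6) Paley–Wiener theorem** [16]. Every square-integrable holomorphic function on $T_a$ has the form $f(z)=\int F(\omega)e^{i\langle\omega,z\rangle}d\omega$, where
$$\int_{T_a}|f|^2=(2\pi)^d\int|F|^2W_a\,d\omega,\qquad W_a(\omega)=\int_{\|y\|<a}e^{-2\langle\omega,y\rangle}dy .$$

**Capacity.** For a compact set $E\subset\Omega$, define [5]
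$$\operatorname{cap}(E,\Omega)=\sup\Big\{\int_E(dd^cu)^d:\ u\text{ psh on }\Omega,\ -1\le u\le0\Big\},\qquad \operatorname{cap}(E)=\operatorname{cap}(E,T).$$
Capacity is increasing and subadditive in $E$, decreasing in $\Omega$, and invariant under biholomorphisms. The capacity of $\delta\mathbb B_{\mathbb C}$ in the open unit ball is $\log(1/\delta)^{-d}$. For $0<\delta<1$, define $N(X,\delta)$ by (1.1).

**Lemma 2.2 (Basic properties).** *The function $N(X,\delta)$ is increasing and subadditive in $X$. Moreover:*

*(a) $N(X,\delta^t)\le t^dN(X,\delta)$ for $t\ge1$.*

*(b) $N(Q,\delta)\le(5\sqrt d\,\log(1/\delta))^d$ for every unit cube $Q\subset\mathbb R^d$ and $\delta\le\frac14$.*

*Proof.* The first claim is inherited from capacity, and (a) holds because $X_{\delta^t}\subset X_\delta$. For (b), cover $Q_{1/4}$ by at most $(3\sqrt d)^d$ complex balls of radius $\frac12$ with real centers. The concentric open unit balls lie in $T$, so each small ball has capacity at most $(\log2)^{-d}$. ∎

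### 2.3 Pivoted Cholesky factorization and independent sets

The feature vector of $x$ is the unit vector $e_x(\omega)=e^{i\langle\omega,x\rangle}$ in $L^2(\mu)$. The inner product of $e_x$ and $e_y$ is $K(x,y)$. For a finite set $P$, let $G_P$ be its kernel matrix. Let $\operatorname{res}(x|P)$ be the squared distance from $e_x$ to $\operatorname{span}\{e_p:p\in P\}$. For $x\notin P$,
$$\det G_{P\cup\{x\}}=\operatorname{res}(x|P)\,\det G_P.\tag{2.1}$$

**The algorithm.** Start with $P=\emptyset$. While some $x\in X$ has $\operatorname{res}(x|P)>\varepsilon$, add any such $x$ to $P$. Output the Nyström kernel $K(x,P)G_P^{-1}K(P,y)$.

The output has rank $|P|$, and by Cauchy–Schwarz its error is at most $\varepsilon$ on $X\times X$. Let $m_\varepsilon(X)$ be the largest size that $P$ can reach under any choice of pivots. Then $r_\varepsilon(X)\le m_\varepsilon(X)$. On $n$ points, the algorithm uses $O(n|P|)$ kernel evaluations and $O(n|P|^2)$ exact arithmetic operations. It needs no description of the structure of $X$.

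**Independent sets.** For $0<\tau<1$, call $P$ *$\tau$-independent* if $\operatorname{res}(p|P\setminus\{p\})\ge\tau$ for all $p\in P$. Subsets inherit this property. Let $I_\tau(X)$ be the largest size of a $\tau$-independent subset of $X$.

**Lemma 2.3 (Penalized Fekete sets).** *Suppose $I_\tau(X)<\infty$. Then $\Delta(P)=\tau^{-|P|}\det G_P$ attains its maximum over finite sets $P\subset X$. A maximizer is nonempty and $\tau$-independent. For every $x\in X$, it admits coefficients $|c_p|\le1$ with $\|e_x-\sum_{p\in P}c_pe_p\|^2\le\tau$.*

*Proof.* By (2.1), deleting a point that violates independence does not decrease $\Delta$, and it increases $\Delta$ if $\Delta>0$. So it suffices to maximize over sets of bounded size, and compactness gives a maximizer $P$. Singletons have $\Delta=1/\tau>\Delta(\emptyset)=1$. Hence $P$ is nonempty and independent.

The last claim is trivial for $x\in P$. Otherwise write $e_x=\sum c_pe_p+e^\perp$, with $e^\perp$ orthogonal to every $e_p$. Adding $x$ cannot increase $\Delta$, so $\|e^\perp\|^2\le\tau$. Exchanging $p$ for $x$ cannot increase $\Delta$ either, so
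$$|c_p|^2\operatorname{res}(p|P\setminus\{p\})\le\operatorname{res}(x|P\setminus\{p\})\le\operatorname{res}(p|P\setminus\{p\}).\qquad∎$$

**Lemma 2.4 (Independent sets and rank).** *For $\varepsilon,\tau\in(0,1)$,*
$$\tfrac14\min\Big\{I_\tau(X),\Big\lfloor\frac{\tau^2}{16\varepsilon^2}\Big\rfloor\Big\}\le r_\varepsilon(X)\le m_\varepsilon(X)\le2I_{\varepsilon^2}(X).$$

*Proof.* Let $m$ be the minimum on the left, and take a $\tau$-independent set $P$ of size $m$. The diagonal entries of $G_P^{-1}$ are $1/\operatorname{res}(p|P\setminus\{p\})\le1/\tau$. By considering the trace, at least $m/2$ eigenvalues of $G_P$ are at least $\tau/2$. Some matrix of rank at most $r=r_\varepsilon(X)$ is within $m\varepsilon$ of $G_P$ in Frobenius norm. The Eckart–Young theorem gives $(m/2-r)\tau^2/4\le m^2\varepsilon^2$, and so $r\ge m/4$.

For the last inequality, let $Q$ be the set of pivots after any number of steps. By (2.1), $\det G_Q\ge\varepsilon^{|Q|}$. Apply Lemma 2.3 to the domain $Q$ with $\tau=\varepsilon^2$. By Hadamard's inequality, the maximizer $P$ satisfies
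$$\varepsilon^{-2|P|}\ge\Delta(P)\ge\Delta(Q)\ge\varepsilon^{-|Q|}.$$
Thus $|Q|\le2|P|\le2I_{\varepsilon^2}(X)$. ∎

## 3 Kernel approximation over an arbitrary domain

**Theorem 3.1 (Rank is a capacity).** *Suppose $K$ satisfies Assumption 1. Let $\eta\in(0,1]$, and suppose $L\ge3$ and $\eta L\ge1200A^2d^2\log L$. Then for every compact $X\subset\mathbb R^d$,*
$$\frac18\min\Big\{N\big(X/\rho,\ \varepsilon^{\eta/(256Ad)}\big),\ \varepsilon^{-2+\eta}\Big\}\ \le\ r_\varepsilon(X)\ \le\ m_\varepsilon(X)\ \le\ 4\,N\big(X/\rho,\ \varepsilon^{4Ad}\big).$$

We have not optimized the numerical constants. The theorem follows from two estimates on independent sets. In both, $K$ satisfies Assumption 1 with $\rho=1$, and $L\ge300A^2d^2$.

**Proposition 3.2 (Upper bound).** *$I_{\varepsilon^2}(X)\le2N(X,\varepsilon^{4Ad})$.*

**Proposition 3.3 (Lower bound).** *If $\tau=e^{-s}$ with $300A^2d^2\log L\le s\le L$, then $I_\tau(X)\ge\frac12N(X,\tau^{1/(64Ad)})$.*

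*Proof of Theorem 3.1.* Rescale so that $\rho=1$. The upper bound is Lemma 2.4 combined with Proposition 3.2. For the lower bound, take $\tau=\varepsilon^{\eta/4}$ in Lemma 2.4 and Proposition 3.3. Here
$$\frac{\tau^2}{16\varepsilon^2}=\frac{e^{\eta L/2}}{16}\,\varepsilon^{-2+\eta}\ge2\varepsilon^{-2+\eta},$$
so its integer part is at least $\varepsilon^{-2+\eta}$. ∎

### 3.1 Consequences

Here and in §6, $K$ is one of the kernels of Lemma 2.1, and $\varepsilon\le\varepsilon_0(d)$. Implied constants depend only on $d$ unless stated otherwise.

**Corollary 3.4 (Rank formula and optimality of pivoted Cholesky).** *If $X$ has diameter at most $\varepsilon^{-1/(2d)}$, then*
$$r_\varepsilon(X)\asymp m_\varepsilon(X)\asymp N(X/\rho,\varepsilon).$$

*Proof.* The set $X/\rho$ is covered by $O(\varepsilon^{-1/2})$ unit cubes. By Lemma 2.2(b), $N(X/\rho,\varepsilon)\le1/\varepsilon$ for small $\varepsilon$. Now apply Theorem 3.1 with $\eta=1$, and use Lemma 2.2(a) on both sides. ∎

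**Corollary 3.5 (Doubling law).** *Under the same hypothesis, $r_{\varepsilon^t}(X)=O(t^d\,r_\varepsilon(X))$ for all $t\ge1$.*

*Proof.* The scale $\rho'$ at accuracy $\varepsilon^t$ satisfies $\rho\le\rho'\le t\rho$, and $t\varepsilon^t\le\varepsilon$. Dilation by $\rho'/\rho$ therefore maps $(X/\rho')_{\varepsilon^t}$ into $(X/\rho)_\varepsilon$. It maps $T$ onto a tube containing $T$. Hence $N(X/\rho',\varepsilon^t)\le t^dN(X/\rho,\varepsilon)$. Apply Corollary 3.4 at both accuracies. ∎

The same formula describes the spectrum of the kernel under a data distribution.

**Corollary 3.6 (Eigenvalues).** *Let $\kappa$ be a probability measure with support $X\subset\mathbb B$. Suppose that for some $b>0$, $\kappa(x+t\mathbb B)\ge t^b$ for all $x\in X$ and $t\le\frac12$. Then the integral operator of $K$ on $L^2(\kappa)$ has $\Theta(N(X/\rho,\varepsilon))$ eigenvalues larger than $\varepsilon$. Here $\varepsilon_0$ and the constants may also depend on $b$.*

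*Proof.* The Nyström kernel is within $\varepsilon$ of $K$ in operator norm, which gives the upper bound.

For the lower bound, put $\tau=\varepsilon^{1/(b+2)}$. Propositions 3.2 and 3.3 give a $\tau$-independent set $P$ of size $m\asymp N(X/\rho,\varepsilon)=O(L^d)$. As in Lemma 2.4, $\operatorname{tr}G_P^{-1}\le m/\tau$, so $G_P\succeq(\tau/m)I$.

All three kernels satisfy $\|e_x-e_y\|\le\|x-y\|$, so the balls $B_p=p+\tau\mathbb B$ are disjoint. Let $f=\sum_pa_p\mathbf 1_{B_p}/\kappa(B_p)$ with $a\ne0$. For small $\varepsilon$,
$$\Big\|\int f(x)e_x\,d\kappa\Big\|\ge\big(\sqrt{\tau/m}-\tau\sqrt m\big)\|a\|>\tau\|a\|\ge\tau^{1+b/2}\|f\|_{L^2(\kappa)}.$$
The Rayleigh quotient thus exceeds $\varepsilon$ on an $m$-dimensional space. ∎

## 4 Upper bound: independent points carry capacity

Call a finite set $P\subset\mathbb R^d$ *$h$-separated* if for each $p\in P$ there is a holomorphic function $f_p$ on $T$ with
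$$|f_p|\le1,\qquad f_p=0\text{ on }P\setminus\{p\},\qquad|f_p(p)|\ge e^{-h}.$$
We will use the function $w(\zeta)=\zeta/(\zeta+2i)$. On the strip $|\operatorname{Im}\zeta|<1$, it satisfies $|w(\zeta)|\le\min(1,|\zeta|)$. For $|\zeta|\le1$, it satisfies $|w(\zeta)|\ge|\zeta|/3$.

**Lemma 4.1 (Separated sets have large capacity).** *If $P$ is $h$-separated and $\log(1/\delta)\ge2d\,(h+\log(12\sqrt d))$, then $N(P,\delta)\ge|P|/2$.*

*Proof.* Define a nonpositive psh function on $T$ by
$$v(z)=\max_{q\in P}\ \max_{1\le j\le d}\ \log\big|f_q(z)\,w(z_j-q_j)\big|.$$
Fix $p\in P$. The open unit ball about $p$ lies in $T$, and on it the Schwarz lemma gives
$$|f_p(z)-f_p(p)|\le2\|z-p\|,\qquad|f_q(z)|\le\|z-p\|\quad(q\ne p).$$
The second bound shows that distinct points of $P$ are at least $e^{-h}$ apart. Since $\delta\le e^{-h}/4$, the open balls $B_p$ of radius $\delta$ about these points are disjoint. The first bound shows that $|f_p|\ge e^{-h}/2$ on $B_p$. Consequently,
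$$\log\|z-p\|-h-\log(6\sqrt d)\le v(z)\le\log\|z-p\|\qquad(z\in B_p).$$

Put $H=\log(1/\delta)+h+\log(12\sqrt d)$ and $u=\max(v,-H)$. Then $u=v$ on the shell $\delta/2\le\|z-p\|<\delta$. By (F1),
$$\int_{B_p}(dd^cu)^d=\int_{B_p}(dd^cv)^d\ge1 .$$
The function $u/H$ takes values in $[-1,0]$, so $\operatorname{cap}(P_\delta)\ge|P|/H^d$. Finally, $H\le(1+\frac1{2d})\log(1/\delta)$ and $(1+\frac1{2d})^d<2$. ∎

*Proof of Proposition 3.2.* Let $P\subset X$ be $\varepsilon^2$-independent. For $p\in P$, let $n_p$ be the unit vector along the component of $e_p$ orthogonal to the other feature vectors. Define
$$f_p(z)=e^{-AL/2}\int e^{i\langle\omega,z\rangle}\,\overline{n_p(\omega)}\,\mu(\omega)\,d\omega .$$
By Cauchy–Schwarz and Assumption 1(1), the integral converges absolutely on $T$ and defines a holomorphic function with $|f_p|\le1$. It vanishes on $P\setminus\{p\}$, and $|f_p(p)|\ge\varepsilon e^{-AL/2}$. So $P$ is $h$-separated with $h=\frac32AL$. Since $\log(12\sqrt d)\le AL/2$, Lemma 4.1 applies with $\delta=\varepsilon^{4Ad}$. ∎

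## 5 Lower bound: capacity forces independent points

Say that a nonempty finite set $P\subset\mathbb R^d$ *controls $X$ at depth $\ell>0$* if every holomorphic function $f$ on $T_{1/2}$ that vanishes on $P$ satisfies
$$|f(x)|^2\le\pi^{-d}e^{-2d\ell}\int_{T_{1/2}}|f|^2\qquad(x\in X).\tag{5.1}$$
The lower bound has two components. The first does not involve the kernel.

**Proposition 5.1 (Controlling sets bound capacity).** *If $P$ controls $X$ at depth $\ell$ and $\delta=\frac12e^{-\ell}$, then $\operatorname{cap}(X_\delta)\le|P|/\ell^d$.*

**Proposition 5.2 (Independent controlling sets exist).** *Under the hypotheses of Proposition 3.3, some $\tau$-independent set $P\subset X$ controls $X$ at depth $s/(64Ad)$.*

*Proof of Proposition 3.3.* Take $P$ from Proposition 5.2. It also controls $X$ at the smaller depth $\ell=s/(64Ad)-\log2\ge d$. The corresponding radius is $\delta=\frac12e^{-\ell}=\tau^{1/(64Ad)}$. By Proposition 5.1,
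$$N(X,\delta)\le\Big(1+\frac{\log2}{\ell}\Big)^d|P|\le2|P|.\qquad∎$$

### 5.1 From controlling sets to capacity

Let $\mathcal G_a(P)$ be the class of nonpositive psh functions on $T_a$ with poles on $P$. We first transfer (5.1) to this class.

**Lemma 5.3 (From zeros to poles).** *If $P$ controls $X$ at depth $\ell$, then every $g\in\mathcal G_{1/2}(P)$ satisfies $g\le-\ell$ on $X$.*

*Proof.* Fix $x\in X$ with $g(x)>-\infty$. Consider the map with coordinates $(z_j-x_j)/(z_j-x_j+i)$. It takes the convex domain $T_{1/2}$ biholomorphically onto a pseudoconvex subdomain of the unit polydisc. It sends $x$ to $0$, and its Jacobian at $x$ has modulus $1$.

Apply (F5) there, with the weight corresponding to $2dg$. Pull the resulting function back and multiply it by the Jacobian. This gives a holomorphic function $f$ on $T_{1/2}$ with $|f(x)|=1$ and
$$\int_{T_{1/2}}|f|^2\le\int_{T_{1/2}}|f|^2e^{-2dg}\le\pi^de^{-2dg(x)}.$$
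Near $p\in P$, the weight $e^{-2dg}$ is at least a constant times $\|z-p\|^{-2d}$, which is not integrable. Hence $f$ vanishes on $P$. Now (5.1) gives $1\le e^{-2d(\ell+g(x))}$. ∎

Next we enlarge $X$ without changing the depth.

**Lemma 5.4 (Thickening).** *Let $x\in\mathbb R^d$. Suppose every function in $\mathcal G_{1/2}(P)$ is at most $-\ell$ at $x$. Then every $g\in\mathcal G_1(P)$ is at most $-\ell$ on $x+\frac12e^{-\ell}\mathbb B_{\mathbb C}$.*

*Proof.* We may assume $g\not\equiv-\infty$. For $z\in T_{1/2}$ and $\operatorname{Re}\zeta<0$, set
$$U(z,\zeta)=\max_{\xi\in\frac12\mathbb B_{\mathbb C}}g(z+e^\zeta\xi).$$
This function is upper semicontinuous by compactness, and it is a supremum of psh functions, so it is psh. It is nonpositive and independent of $\operatorname{Im}\zeta$. Thus $t\mapsto U(x,t)$ is finite, convex and nondecreasing on $(-\infty,0)$. Let $\theta\ge0$ be a subgradient at $-\ell$. We must show $U(x,-\ell)\le-\ell$.

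If $\theta\ge1$, let $t\uparrow0$ in the inequality $0\ge U(x,t)\ge U(x,-\ell)+\theta(t+\ell)$.

If $\theta<1$, define
$$v(z)=\frac1{1-\theta}\ \inf_{t<0}\big(U(z,t)-\theta t\big).$$
By (F4), $v$ is psh on $T_{1/2}$. Letting $t\uparrow0$ shows $v\le0$. Near $p\in P$, the choice $t=\log\|z-p\|$ gives $v(z)\le\log\|z-p\|+O(1)$. So $v\in\mathcal G_{1/2}(P)$, and therefore $v(x)\le-\ell$.

By the choice of $\theta$, the infimum at $z=x$ is attained at $t=-\ell$. Hence $U(x,-\ell)+\theta\ell\le-(1-\theta)\ell$, as required. ∎

**Lemma 5.5 (From poles to capacity).** *Let $E\subset T$ be compact. If every $g\in\mathcal G_1(P)$ is at most $-\ell$ on $E$, then $\operatorname{cap}(E)\le|P|/\ell^d$.*

*Proof.* For large $M$, let $g_M$ be the Green function (F3) of $P$ in $\Omega_M=T\cap\{\|z\|<M\}$. These functions decrease to a member of $\mathcal G_1(P)$ as $M\to\infty$. Fix $0<\ell'<\ell$. The open sets $\{g_M<-\ell'\}$ increase and cover $E$, so one of them contains $E$. Fix that $M$.

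Put $v=\max(g_M,-\ell)$. It tends to $0$ at $\partial\Omega_M$, and by (F1) its total mass is $|P|$. If $u$ is psh on $T$ with $-1\le u\le0$, then $E\subset\{v<\ell'u\}$. By (F2),
$$(\ell')^d\int_E(dd^cu)^d\le\int_{\Omega_M}(dd^cv)^d=|P|.$$
Take the supremum over $u$ and let $\ell'\uparrow\ell$. ∎

*Proof of Proposition 5.1.* Apply Lemma 5.3, then Lemma 5.4 at each $x\in X$, then Lemma 5.5 with $E=X_\delta$. ∎

### 5.2 Proof of Proposition 5.2

**Construction.** By Proposition 3.2 and Lemma 2.2(b), $I_\tau(X)$ is finite. Let $P$ be a maximizer from Lemma 2.3. Fix $x\in X$, and let $c_p$ be its coefficients. Let $\nu$ be the measure with mass $1$ at $x$ minus mass $c_p$ at each $p\in P$. Writing $\hat\nu(\omega)=\int e^{i\langle\omega,y\rangle}d\nu(y)$, we have
$$\int|\hat\nu|^2\mu\,d\omega\le e^{-s}.\tag{5.2}$$

**Step 1: Localization.** The total variation of $\nu$ may be large when $X$ is large, so we damp its distant atoms. Let
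$$\chi(y)=\prod_{j=1}^d\Big(\frac{\sin(y_j/2)}{y_j/2}\Big)^2,\qquad\nu'=\chi(\cdot-x)\,\nu .$$
Then $\chi(y)=\mathbb E\,e^{i\langle\xi,y\rangle}$ for a random vector $\xi\in[-1,1]^d$. Also $\chi(y)\le\prod_j\min(1,4/y_j^2)$, so the suprema of $\chi$ over the cubes of the integer lattice sum to at most $10^d$.

By Proposition 3.2 and Lemma 2.2(b), a unit cube contains at most $2(20Ad^{3/2}L)^d$ points of $P$. Since $|c_p|\le1$,
$$\sup_\omega|\hat\nu'(\omega)|\le1+2(200Ad^{3/2}L)^d\le L^{3d}.\tag{5.3}$$

**Step 2: Low frequencies.** Put $\Lambda=s/(2A)$, so that $2\sqrt d\le\Lambda\le L/A$. We have $\hat\nu'(\omega)=\mathbb E[e^{-i\langle\xi,x\rangle}\hat\nu(\omega+\xi)]$. Jensen's inequality, Assumption 1(2) and (5.2) give
$$\int_{\|\omega\|\le\Lambda/2}|\hat\nu'|^2\le\int_{\|\omega\|\le\Lambda}|\hat\nu|^2\le L^{Ad}e^{A\Lambda}e^{-s}=L^{Ad}e^{-s/2}.$$

**Step 3: High frequencies.** By (5.3) and the bound $\int e^{-\|\omega\|/4}d\omega\le(8\sqrt d)^d\le L^d$,
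$$\int_{\|\omega\|>\Lambda/2}|\hat\nu'|^2e^{-\|\omega\|/2}\le L^{7d}e^{-\Lambda/8}=L^{7d}e^{-s/(16A)}.$$

**Step 4: Testing against a holomorphic function.** Let $f$ be square-integrable and holomorphic on $T_{1/2}$, and suppose it vanishes on $P$. In the notation of (F6),
$$f(x)=\int f\,d\nu'=\int F\hat\nu'\,d\omega .$$
Integrating over the ball of radius $\frac18$ about $-\frac38\omega/\|\omega\|$ shows that $W_{1/2}(\omega)\ge(4\sqrt d)^{-d}e^{\|\omega\|/2}$. By Cauchy–Schwarz and Steps 2 and 3,
$$|f(x)|^2\le\pi^{-d}(2\sqrt d)^d\int|\hat\nu'|^2e^{-\|\omega\|/2}\,d\omega\int_{T_{1/2}}|f|^2\le\pi^{-d}L^{9Ad}e^{-s/(16A)}\int_{T_{1/2}}|f|^2 .$$
Since $s\ge288A^2d\log L$, we have $L^{9Ad}e^{-s/(16A)}\le e^{-s/(32A)}$. This is (5.1) with $\ell=s/(64Ad)$. ∎

## 6 Examples

Table 1 summarizes this section for the Cauchy kernel.

| Domain | Order of $r_\varepsilon$ | Where |
|---|---|---|
| variety of dimension $k$ | $L^k$ | §6.1 |
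| its $\sigma$-neighborhood, $\varepsilon\le\sigma\le\frac1{10}$ | $L^k\,(L/\log\frac1\sigma)^{d-k}$ | §6.2 |
| a certain $C^\infty$ curve | $L^{d-o(1)}$ | §6.3 |
| product of $d$ Cantor sets of positive dimension | $L^d$ | §6.4 |

*Table 1: The $\varepsilon$-rank of several domains in $\mathbb R^d$.*

Separated sets can be built from hyperplanes.

**Lemma 6.1 (Separation by hyperplanes).** *Suppose that for each $p\in P$, the set $P\setminus\{p\}$ is covered by hyperplanes whose distances $s_i\in(0,4]$ from $p$ satisfy $\sum_i\log(5/s_i)\le h$. Then $P$ is $h$-separated.*

*Proof.* Write the hyperplanes as $\langle a_i,x\rangle=b_i$ with $\|a_i\|=1$. Take $f_p(z)=\prod_iw(\langle a_i,z\rangle-b_i)$, and use $|w(t)|\ge|t|/5$ for $t\in[-4,4]$. ∎

### 6.1 Algebraic varieties

Let $V$ be a real variety of dimension $k\ge1$ such that $X=V\cap\mathbb B$ also has dimension $k$. We check that $N$ reproduces the growth of the Hilbert function, which is the quantity used in [1]. Put $\lambda=\log(2+\rho)$.

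**Proposition 6.2 (Varieties).** *For $\rho\ge\frac12$ and $\log(1/\delta)\ge\lambda$,*
$$N(X/\rho,\delta)\asymp\big(\log(1/\delta)/\lambda\big)^k,$$
*with constants depending on $V$ and $d$.*

*Proof.* *Lower bound.* Some coordinate projection of $X$ to $\mathbb R^k$ contains a cube, say of side $a$. Let $n=\lceil\log(1/\delta)/\lambda\rceil$. Take a grid of $n^k$ points with spacing $a/n$ in this cube, and lift each point to $X$.

For $1\le i\le n$, we have
$$\prod_{j\ne i}\frac{|i-j|}n=\frac{(i-1)!\,(n-i)!}{n^{n-1}}\ge(2e)^{-(n-1)}.$$
By Lemma 6.1 with coordinate hyperplanes, the corresponding points of $X/\rho$ are $h$-separated for $h=kn\log(10e\rho/a)=O(\log(1/\delta))$. Lemma 4.1 gives $N(X/\rho,\delta^t)\ge n^k/2$ for a constant $t$. Apply Lemma 2.2(a).

*Upper bound.* Put $\theta=e^{-\lambda}\le\frac25$. Cover $X/\rho$ by $O(1)$ compact subsets, each contained in a real ball of radius $\theta/4$. Let $Y$ be one of them, and let $P$ be a Fekete set of degree $n$ for $Y$. Then $|P|=O(n^k)$ by the growth of the Hilbert function. Every polynomial $q$ of degree at most $n$ satisfies $\max_Y|q|\le|P|\max_P|q|$ [1, §4.1].

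Suppose $f$ is holomorphic, vanishes on $P$, and has $\int_{T_{1/2}}|f|^2=1$. By the mean value inequality, $f=O(1)$ on the concentric complex ball of radius $\frac14$. So its Taylor polynomial of degree $n$ has error $O(\theta^n)$ on $Y$. It follows that
$$\max_Y|f|=O((1+|P|)\theta^n)=O(\theta^{n/2}).$$
Hence $P$ controls $Y$ at depth $\log(1/(2\delta))$ for some $n=O(\log(1/\delta)/\lambda)$. Proposition 5.1 gives $N(Y,\delta)=O(n^k)$. Sum over the subsets. ∎

### 6.2 Noisy data

Once the accuracy is finer than the noise, the rank is governed by the capacity at the noise level.

**Proposition 6.3 (Noise).** *Let $X\subset\mathbb B$ be any compact set, and let $\rho\varepsilon\le\sigma\le\frac1{10}$. Then*
$$r_\varepsilon(X+\sigma\mathbb B)\asymp\Big(\frac L{\log(\rho/\sigma)}\Big)^dN(X/\rho,\,2\sigma/\rho).$$
*In particular, for $X$ as in §6.1, with constants depending on $V$ and $d$,*
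$$r_\varepsilon(X+\sigma\mathbb B)\asymp\Big(\frac L{\log(2+\rho)}\Big)^k\Big(\frac L{\log(\rho/\sigma)}\Big)^{d-k}.$$

*Proof.* Put $Y=X/\rho$, $\delta=\sigma/\rho\in[\varepsilon,\frac15]$, and $Z=Y+\delta\mathbb B$. The first claim says that the rank is comparable to $L^d\operatorname{cap}(Y_{2\delta})$. The upper bound follows from Corollary 3.4, since $Z_\varepsilon\subset Y_{2\delta}$.

For the lower bound, apply Proposition 5.2 to $Z$ and the rescaled kernel, with $\tau=\varepsilon^{1/4}$. We obtain a $\tau$-independent set $P$ that controls $Z$ at a depth $\ell\asymp L$. Since $|P|=O(L^d)$, Lemma 2.4 shows that the rank is at least $|P|/4$. By Lemma 5.3, every $g\in\mathcal G_1(P)$ is at most $-\ell$ on $Z$.

We now use a standard consequence of the fact that a real ball is not pluripolar [20, Ch. 4]. There is $c=c(d)>0$ such that every nonpositive psh function on $\{\|z\|<4\}$ that is at most $-1$ on $\mathbb B$ is at most $-c$ on $2\mathbb B_{\mathbb C}$. Applying this to $g(y+\delta z)/\ell$ for each $y\in Y$ gives $g\le-c\ell$ on $Y_{2\delta}$. Lemma 5.5 yields $|P|\ge(c\ell)^d\operatorname{cap}(Y_{2\delta})$.

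The second claim follows from Proposition 6.2, because $2\delta\le1/(5\rho)\le1/(2+\rho)$. ∎

### 6.3 Smooth curves

Smoothness of the domain alone does not lower the exponent. The underlying phenomenon is known in complex analysis [12, 14]. We give a short real example.

**Proposition 6.4 (A smooth curve of nearly full rank).** *For $d\ge2$, there is a $C^\infty$ embedded arc $X\subset\mathbb B$ with $r_\varepsilon(X)=\Omega\big((L/\log^2L)^d\big)$.*

*Proof.* For each large $j$, put $n=2^j$. For $i\in\{0,\dots,n-1\}^d$, define
$$p(i)=\Big(\frac5{8n}+\frac1{4n}\sum_{l=1}^di_ln^{-l},\ \ n^{-j}i_2,\ \dots,\ n^{-j}i_d\Big).$$
The first coordinates lie in $[\frac5{8n},\frac7{8n}]$ and are at least $n^{-d-1}/4$ apart. Using disjoint bumps of width $n^{-d-1}/8$, construct a function $[0,\frac12]\to\mathbb R^{d-1}$ whose graph $X$ contains these points for every $j$. Its derivatives of order $m$ at level $j$ are $O_m(n^{1-j+(d+1)m})$, which tends to $0$ as $j\to\infty$. So the function is $C^\infty$.

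Each $i_l$ is an affine function of $p(i)$ with gradient $O(n^{j+2})$. For a given point of level $j$, the other points of that level are therefore covered by $d(n-1)$ hyperplanes at distance $\Omega(n^{-j-2})$. If $n\le L$, then since $\rho\le L$, Lemma 6.1 shows that the rescaled points are $O(n\log^2L)$-separated. Choose $n\asymp L/\log^2L$ with a small constant, and apply Lemma 4.1 and Corollary 3.4. ∎

### 6.4 Fractals

A set is *pluripolar* if some psh function $u\not\equiv-\infty$ on $\mathbb C^d$ equals $-\infty$ on it. For a fixed domain, our formula recovers the dichotomy familiar from Kolmogorov's problem [3, 14].

**Proposition 6.5 (Dichotomy).** *Let $K$ be the Cauchy kernel, and fix $X\subset\mathbb B$. As $\varepsilon\to0$, we have $r_\varepsilon(X)=o(L^d)$ if $X$ is pluripolar. Otherwise $r_\varepsilon(X)\asymp L^d$, with constants depending on $X$.*

*Proof.* By Corollary 3.4, $r_\varepsilon(X)/L^d\asymp\operatorname{cap}((2X)_\varepsilon)$. In a bounded convex domain, capacity is continuous along decreasing sequences of compact sets, and it vanishes exactly on the pluripolar ones [5, 20]. For the first claim, compare $T$ with a bounded convex subdomain. For the second, embed $T$ in the unit polydisc by applying $w$ to each coordinate. ∎

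A product of $d$ compact subsets of $\mathbb R$ of positive Hausdorff dimension is not pluripolar. Products of thin Cantor sets therefore have rank $\Theta(L^d)$, although their dimension can be arbitrarily small.

## 7 Discussion

We close with three questions.

**Few digits in many dimensions?** Theorem 3.1 requires on the order of $d^2\log d$ digits, with a large constant. It says nothing when the dimension far exceeds the number of digits. Is there a version of $N$ in which $d$ does not appear?

**Leading constants?** Our bounds determine the order of the rank. For fixed non-pluripolar sets, Kolmogorov's problem has an exact constant. Is there a refinement of $N$ that is asymptotically exact on all domains whose rank tends to infinity?

**A Euclidean description?** Pivoted Cholesky factorization estimates $N$ on any finite dataset, but it does not reveal why $N$ is small. In the examples above, the reason is proximity to a variety. Can domains with small $N$ be described by coverings with neighborhoods of algebraic or analytic sets?

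## Appendix A: The standard kernels

*Proof of Lemma 2.1.*

**Gaussian.** Here $\mu(\omega)=(2\pi)^{-d/2}e^{-\|\omega\|^2/2}$. The integral in (1) equals $e^{2\|y\|^2}\le e^{2L}$. For $\|\omega\|\le\sqrt L/3$, we have $\|\omega\|^2/2\le3\sqrt L\|\omega\|$. Also $(2\pi)^{-d/2}\ge L^{d/2-3d}$, which gives (2).

**Bandlimited.** The integral in (1) is at most $e^{2L}$. For $\|\omega\|\le\frac13$, we have $\mu(\omega)\ge2^{-d}\ge L^{d-3d}$.

**Cauchy.** This kernel is a mixture of Gaussians, with
$$\mu(\omega)=\int_0^\infty e^{-t}(2\pi t)^{-d/2}e^{-\|\omega\|^2/(2t)}\,dt .$$
The integral in (1) equals $(1-2\|y\|^2)^{-1}\le2$. For $\|\omega\|\le2L/3$, restrict to $t\in[\|\omega\|+1,\|\omega\|+2]$, where $t\le L$. This gives
$$\mu(\omega)\ge e^{-2}(2\pi L)^{-d/2}e^{-3\|\omega\|/2}\ge L^{-3d}e^{-3\|\omega\|/2}.\qquad∎$$
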